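# An Infinite-Dimensional Space in which the Boundary Criterion for Calmness of Spanning Convex Sets Needs No Compactness Assumption

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C31, 49J52, 46B20, 52A07.

*Key words and phrases.* calmness, convex systems, constraint qualifications, relative interior, Gowers–Maurey spaces.

**Abstract.** In infinite dimensions, dual point criteria for calmness and for the Aubin property come with compactness assumptions. We construct an infinite-dimensional separable reflexive space $X$ with the following property. For closed convex systems with perturbations in a finite power $X^m$, these assumptions can be replaced by closedness of the affine hull of the feasible perturbations. The reason is that every nonempty closed convex subset of $X^m$ with closed affine hull has a relative interior point. Moreover, two closed convex subsets of $X$ satisfy Robinson's constraint qualification only if one of them is compactly epi-Lipschitzian. The space is of Gowers–Maurey type, and all these statements fail in $\ell^2$.

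## 1 Introduction

Let $M:Y\rightrightarrows W$ be a multifunction with closed graph between Banach spaces. It has the *Aubin property* at a point $(\bar y,\bar x)$ of its graph if, for some $L>0$,
$$d(x,M(y'))\le L\|y-y'\|\quad\text{for all } y,y' \text{ near }\bar y\text{ and all } x\in M(y)\text{ near }\bar x. \tag{1}$$
It is *calm* there if (1) holds with $y'=\bar y$. In finite dimensions, the Aubin property is equivalent to Mordukhovich's coderivative condition
$$D^*M(\bar y,\bar x)(0)=\{0\}. \tag{2}$$
Henrion and Outrata [12] obtained weaker conditions for calmness by passing to boundaries of normal cones. Henrion and Jourani [11] carried this idea over to convex systems in Banach spaces. For closed convex sets $C,D$ and $\bar x\in C\cap D$, they proved that
$$\operatorname{bd}N(D;\bar x)\cap-\operatorname{bd}N(C;\bar x)=\{0\} \tag{3}$$
implies calmness at $(0,\bar x)$ of
$$Q(t):=\{x\mid d(x,C)+d(x,D)\le t\},$$
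provided that one of the sets is compactly epi-Lipschitzian in the sense of [5]. Similar normal compactness assumptions accompany the infinite-dimensional versions of (2), see [16]. Criteria that avoid them, as in [8, 9], use uniform estimates at neighboring points.

Two obstacles explain these assumptions. The first is linear and is present in every infinite-dimensional Banach space: a subspace may be dense without being closed. For equations, one removes it by a closed range hypothesis. For a convex system, the corresponding hypothesis is
$$\operatorname{aff}\operatorname{dom}M\ \text{ is closed}. \tag{4}$$
For two sets, this means that $\operatorname{aff}(C-D)$ is closed. Condition (4) is automatic in finite dimensions and necessary for the Aubin property. Unlike the Attouch–Brezis condition [3], which requires the *cone* generated by $\operatorname{dom}M-\bar y$ to be a closed subspace, it does not involve the reference point.

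The second obstacle is one-sided. The positive cone of $\ell^2$ spans the space and has no interior. As a result, (3) and (4) together do not imply calmness in $\ell^2$ (Example 5.5).

It is natural to ask whether this obstacle, too, occurs in every infinite-dimensional space. We show that it does not. There is an infinite-dimensional separable reflexive space $X$ such that, for every $m$:

- Every nonempty closed convex subset of $X^m$ with closed affine hull has a relative interior point (Theorem 4.4).
- For multifunctions on $X^m$ with closed convex graph and values in any Banach space, (2) and (4) together characterize the Aubin property (Theorem 5.1).
- For closed convex $C,D\subseteq X^m$ with $\operatorname{aff}(C-D)$ closed, (3) implies calmness (Theorem 5.2).
- If closed convex sets $C,D\subseteq X$ satisfy $0\in\operatorname{int}(C-D)$, then one of them is compactly epi-Lipschitzian (Theorem 5.3).

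The last statement shows that, in $X$, the compactness hypothesis of [11, Lemma 4.2] is necessary for Robinson's condition. Section 6 treats differentiable constraints.

The closest earlier results concern linear subspaces. Gowers and Maurey [10] constructed a hereditarily indecomposable space. Ferenczi [7] proved that no infinite-dimensional quotient of a subspace of it is decomposable, which gives the last statement above when $C$ and $D$ are subspaces. The first statement has no linear counterpart, since it is trivial for symmetric sets.

Our construction follows the method of [10], which rests on [15, 18]. It uses weights as in [1], a convex norming set as in [2], and a blocking argument going back to James [14]. The additional point is that the cancellation in this method can be achieved with *nonnegative* coefficients, for vectors and functionals simultaneously (Lemma 3.4). It can therefore be applied to support functions of nonsymmetric sets. All estimates are proved below.

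## 2 Notation

All spaces are real. We write $N(C;x)$ and $T(C;x)$ for the normal and tangent cones of convex analysis, and $\sigma_A$ for the support function of $A$. The hulls 'aff' and 'span' are algebraic, and 'ri' is the interior relative to the affine hull. A power $Z^m$ carries the maximum norm and its dual the sum norm. Components of tuples are indicated by superscripts. If $\operatorname{Gph}M$ is convex, then
$$D^*M(\bar y,\bar x)(0)=N(\operatorname{dom}M;\bar y).$$

We use the following known facts about Banach spaces $Y,W$.

- **(F1)** If $M:Y\rightrightarrows W$ has closed convex graph and $\bar y\in\operatorname{int}\operatorname{dom}M$, then $M$ has the Aubin property at each point $(\bar y,\bar x)$ of its graph [17, 19].
- **(F2)** If $G\subseteq Y\times W$ is bounded, closed and convex, then its projection onto $Y$ has the same interior as the closure of that projection [17, Lemma 1].
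- **(F3)** A nonempty closed convex set is compactly epi-Lipschitzian (CEL) if and only if its affine hull is closed and of finite codimension and its relative interior is nonempty [4].

Finitely supported sequences form the space $c_{00}$, with unit vectors $e_i$. They serve both as vectors and as functionals. For an interval $E\subseteq\mathbb N$, $Ex$ is the restriction of $x$ to $E$. Vectors or tuples are *successive* if they are supported in intervals $R_1<R_2<\cdots$. For a sequence $(x_i)$, we put $x_I:=\sum_{i\in I}x_i$.

## 3 Construction of the space

Put $w_1=n_0=2$ and $w_{j+1}=w_j^2$. Choose integers $n_j>n_{j-1}$ with
$$n_j^{\beta_j}\ge 2w_j^2,\qquad\text{where }\beta_j:=1/\log_2(2n_{j-1}). \tag{5}$$
Then $n_j\ge w_j^2$ and $\log n_j/\log w_j\to\infty$.

Consider all strings $(j;\varphi_1,\dots,\varphi_i)$, where $j$ is odd, $i\ge0$, and each $\varphi_l$ is a finite tuple of rational elements of $c_{00}$. There are countably many such strings. Fix an injective map $\kappa$ from them to the positive even integers such that
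$$w_{\kappa(j;\varphi_1,\dots,\varphi_i)}\ge n_j^2. \tag{6}$$
In particular, $\kappa(j;\dots)>j$.

Given $K\subseteq c_{00}$, define sets $K_k$ as follows.

- For even $k$, the set $K_k$ consists of all $w_k^{-1}(f_1+\dots+f_{n_k})$ with successive $f_l\in K$.
- For odd $j$, call successive rational tuples $\varphi_1,\dots,\varphi_{n_j}$ of equal length *$j$-special* if, for each $i$, all components of $\varphi_i$ belong to $K_{\kappa(j;\varphi_1,\dots,\varphi_{i-1})}$. The set $K_j$ consists of all $\pm w_j^{-1}E(\varphi_1^a+\dots+\varphi_{n_j}^a)$, where $(\varphi_i)$ is $j$-special, $a$ is a component index and $E$ is an interval.

Starting from $\operatorname{conv}\{\pm e_i\}$, iterate the operation
$$K\mapsto\operatorname{conv}\Big(\{\pm e_i\mid i\in\mathbb N\}\cup\bigcup_kK_k\Big).$$
From now on, $K$ denotes the union of the resulting increasing sequence. It is a fixed point of the operation. By induction, $K$ and all $K_k$ are symmetric and invariant under restriction to intervals, and their elements have coordinates in $[-1,1]$.

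Let $X$ be the completion of $c_{00}$ under the norm $\|x\|:=\sup_{f\in K}\langle f,x\rangle$. Restrictions to intervals are contractions, so $(e_i)$ is a Schauder basis. Put
$$|x|_k:=\sup_{f\in K_k}\langle f,x\rangle,\qquad \|x\|_{(r)}:=\sup\sum_l\|E_lx\|,$$
where the second supremum runs over partitions of $\mathbb N$ into at most $r$ intervals. For $x\in c_{00}$, the definitions give
$$\|x\|=\max\Big\{\|x\|_\infty,\ \sup_k|x|_k\Big\},\qquad |x|_k\le \frac{\|x\|_{(n_k)}}{w_k}\le\frac{\|x\|_{\ell^1}}{w_k}. \tag{7}$$
We record three further properties.

- **(N1)** For even $k$, we have $|x|_k=\|x\|_{(n_k)}/w_k$. Hence a sum of at most $n_k$ successive functionals of norm at most $1$ has norm at most $w_k$.
- **(N2)** The average $x$ of $r$ successive vectors $u_i$ of norm at most $1$ satisfies $\|x\|_{(r)}\le2$. Indeed, fewer than $2r$ of the vectors $E_lu_i$ are nonzero.
- **(N3)** Every $f\in c_{00}$ of dual norm less than $1$ belongs to $K$. Indeed, for a finite interval $E$, the convex set $EK\subseteq K$ is dense in the dual unit ball of $\mathbb R^E$, so it contains the interior of that ball.

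The first lemma allows us to disregard the seminorms $|\cdot|_k$ with small index.

**Lemma 3.1** *Let $x_1,\dots,x_{n_j}\in c_{00}$ be successive, $c>0$ and $\theta\ge w_j^{-2}$. Assume that $\|x_i\|_{(n_{j-1})}\le c$ for all $i$, and that $|x_I|_k\le c(1+\theta|I|)$ for all $k\ge j$ and all intervals $I$ of indices. Then*
$$\|x_1+\dots+x_{n_j}\|_{(n_{j-1})}\le2c\theta n_j.$$

**Proof.** Put $\alpha=1-\beta_j$ and $\gamma(t)=c(t^\alpha+\theta t)$. We claim that $\|x_I\|\le\gamma(|I|)$ for all intervals $I$.

Let $(E_l)$ be a partition of $\mathbb N$ into at most $n_{j-1}$ intervals. It splits fewer than $n_{j-1}$ of the supporting intervals of the $x_i$. Make each split index a singleton, and group the other indices by the $E_l$ containing their supporting interval. This divides $I$ into at most $2n_{j-1}$ intervals $J$.

A split index contributes at most $c\le\gamma(1)$ to $\sum_l\|E_lx_I\|$. If the claim holds for all the $J$, then concavity and $(2n_{j-1})^{\beta_j}=2$ give
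$$\sum_l\|E_lx_I\|\le\sum_J\gamma(|J|)\le c(2|I|^\alpha+\theta|I|)\le2\gamma(|I|). \tag{8}$$

Let $I$ be a shortest interval violating the claim. Then $|I|\ge2$. By (7) and the assumptions, $\|x_I\|=|x_I|_k$ for some $k<j$. Thus $2\|x_I\|\le\sum_l\|E_lx_I\|$ for a partition as above. This is impossible if one of the $J$ equals $I$. So (8) applies and yields a contradiction.

The claim is proved, and (8) now holds for $I=\{1,\dots,n_j\}$. Finally, $2n_j^\alpha\le\theta n_j$ by (5). ■

For even $k$, call $y\in c_{00}$ *$k$-adapted* if
$$\|y\|_{(n_{k-1})}\le6\qquad\text{and}\qquad |y|_l\le\frac{6}{\min\{w_k,w_l\}}\quad\forall\, l\ne k.$$

**Lemma 3.2** *Let $x_1,x_2,\dots$ be successive $m$-tuples with $\|x_r^a\|_{(r)}\le2$ for all $r,a$, and let $k$ be even. Every infinite set of indices contains a set $F$ of size $n_k$ such that all components of $y=(w_k/n_k)\,x_F$ are $k$-adapted.*

**Proof.** Choose alternately integers $k=k_1<\dots<k_{n_k}$ and indices $r_1<\dots<r_{n_k}$ from the given set such that
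$$r_i\ge n_{k_i},\qquad w_{k_i}\ge\sum_{p<i}\|x_{r_p}^a\|_{\ell^1}\quad\forall a.$$
Put $F=\{r_1,\dots,r_{n_k}\}$. Fix $a$ and write $z_i=x^a_{r_i}$.

Given $l\ge k$, let $i$ be the last index with $k_i\le l$. By (7), the terms before $z_i$ contribute at most $1$ in total to $|z_I|_l$. The term $z_i$ contributes at most $2$, and each later term at most $2/w_l$. Hence
$$|z_I|_l\le3+2|I|/w_l.$$
Lemma 3.1 with $c=3$ and $\theta=1/w_k$ gives $\|y^a\|_{(n_{k-1})}\le6$. By (7), it follows that $|y^a|_l\le6/w_l$ for $l<k$. For $l>k$, we have
$$|y^a|_l\le 3w_k/n_k+2w_k/w_l\le5/w_k.\qquad ■$$

**Corollary 3.3** *The space $X$ is reflexive.*

**Proof.** By James's theorem [13], it suffices to show that the basis is boundedly complete and shrinking. The first property follows from (N1) and $n_k/w_k\to\infty$.

If the second fails, there are $f\in X^*$ and successive unit vectors $u_n$ with $\langle f,u_n\rangle\ge1$. Let $x_r$ be successive averages of $r$ of these vectors. By (N2) and Lemma 3.2, for each even $k$ there is $y$ with $\|y\|\le6$ and $\langle f,y\rangle\ge w_k$. This is impossible. ■

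In particular, $(e_i)$ is also a basis of $X^*$. The next lemma is the only place where the special sequences are exploited.

**Lemma 3.4** *Let $x_r,f_r$ be $m$-tuples of vectors and of functionals, respectively, supported in intervals $R_1<R_2<\cdots$, with $\|x_r^a\|_{(r)}\le2$ and $\|f_r^a\|\le1$. Assume that $(-1)^r\langle f_r^a,x_r^b\rangle$ converges for all $a,b$. Then, for each $\varepsilon>0$, there are $s_r,t_r\in[0,1]$, only finitely many of them nonzero, with*
$$\sum_rs_rt_r=1,\qquad\Big\|\sum_rt_rf_r^a\Big\|\le2,\qquad\Big\|\sum_rs_rx_r^a\Big\|\le\varepsilon\qquad\forall a.$$

**Proof.** Changing $f_r^a$ by at most $2^{-r}$, we may assume that it is rational and, by (N3), belongs to $K$. It then suffices to obtain the bound $1$ in place of $2$.

Denote the limits by $c_{ab}$, so that $|c_{ab}|\le2$. Fix an odd $j$ with $28/w_j\le\varepsilon$, and put $n=n_j$. We use only indices $r$ so large that
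$$|\langle f_r^a,x_r^b\rangle-(-1)^rc_{ab}|\le1/n\qquad\forall a,b.$$
For $i=1,\dots,n$, define recursively
$$k_i=\kappa(j;\varphi_1,\dots,\varphi_{i-1}),\qquad y_i=\frac{w_{k_i}}{n_{k_i}}\,x_{F_i},\qquad\varphi_i=\frac1{w_{k_i}}\,f_{F_i}.$$
Here $F_i$ is supplied by Lemma 3.2 for $k_i$, lies beyond $F_{i-1}$, and consists of indices with the parity of $i$.

The sequence $(\varphi_i)$ is $j$-special, and $\langle\varphi_i^a,y_i^b\rangle$ is within $1/n$ of $(-1)^ic_{ab}$. Therefore
$$\Big|\sum_{i\in J}\langle\varphi_i^a,y_i^b\rangle\Big|\le3\quad\text{for every interval }J\subseteq\{1,\dots,n\}. \tag{9}$$

Fix $b$ and an interval $I$. The $k_i$ are distinct and exceed $j$, so adaptedness gives
$$|y_I^b|_k\le6+6|I|/w_j^2\qquad\forall k>j.$$

To estimate $|y^b_I|_j$, take a $j$-special sequence $(\psi_l)$, a component index $a$ and an interval $E$. Put $k_l'=\kappa(j;\psi_1,\dots,\psi_{l-1})$. Let $p$ be the first index with $\psi_p\neq\varphi_p$, or $p=n+1$ if there is none. Since $\kappa$ is injective, $k'_l=k_i$ only if $l=i\le p$. We divide the sum
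$$\sum_{l\le n}\sum_{i\in I}\langle E\psi_l^a,y_i^b\rangle$$
into three parts and bound their absolute values.

1. For $l<p$, only terms with $i=l$ can be nonzero. The interval $E$ cuts at most two of the supporting intervals of the pairs $(\varphi_l,y_l)$. By (9), this part is at most $3+2\cdot6=15$.
2. The term $l=i=p$, if present, is at most $6$.
3. Every other term has $k_l'\ne k_i$, and is at most $6/n^2$ by adaptedness and (6). This part is at most $6$.

Thus $|y_I^b|_j\le27/w_j\le14$. Lemma 3.1 with $c=14$ and $\theta=w_j^{-2}$ yields $\|\sum_iy_i^b\|\le28n/w_j^2$.

For $r\in F_i$, set
$$t_r=\frac1{w_jw_{k_i}},\qquad s_r=\frac{w_jw_{k_i}}{n\,n_{k_i}},$$
and let all other coefficients vanish. Then $\sum s_rt_r=1$, $\sum t_rf_r^a\in K_j$ and $\|\sum s_rx_r^b\|\le28/w_j$. ■

## 4 Convex sets with closed affine hull

From now on, $Z$ denotes either $X$ or $X^*$. In this section, $Y$ is a closed subspace of $Z^m$. Call a bounded closed convex set $A\subseteq Y$ containing $0$ *thin* if there is a weakly null sequence of unit vectors $h_n\in Y^*$ with $\sigma_A(h_n)\to0$. We call such a sequence a *witness*.

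**Lemma 4.1** *Let $A\subseteq Y$ be bounded, closed and convex, with $0\in A$. If $A$ is not thin, then $\operatorname{span}A$ is closed and of finite codimension in $Y$, and $\operatorname{ri}A\neq\emptyset$.*

**Proof.** The annihilator of $A$ in $Y^*$ is reflexive and contains no weakly null unit sequence. Hence it is finite-dimensional, and $Y_0=\overline{\operatorname{span}}\,A$ has finite codimension.

Take a dense sequence $(a_n)$ in $A$ and put $x_0=\sum_{n\ge1}2^{-n}a_n$. Then $\sigma_A(h)\ge\langle h,x_0\rangle$, with equality only if $h$ vanishes on $A$.

Suppose that $x_0$ is not interior to $A$ in $Y_0$. Separation and extension give unit functionals $h_n\in Y^*$, of norm $1$ on $Y_0$, with $\sigma_A(h_n)-\langle h_n,x_0\rangle\to0$. We may assume that $h_n\rightharpoonup h$. By weak lower semicontinuity of $\sigma_A$, the limit $h$ vanishes on $A$. Consequently,
$$\|h_n-h\|\ge1,\qquad\sigma_A(h_n-h)=\sigma_A(h_n)\to0.$$
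Normalizing $h_n-h$ gives a witness, a contradiction. ■

**Lemma 4.2** *If $A$ is thin, there are weakly null sequences $u_r\in Y$ and $g_r\in(Z^*)^m$ with $\langle g_r,u_r\rangle=1$ and $\sigma_A(g_r)\to0$. They can be chosen so that the one lying in $X^m$, say $(x_r)$, satisfies $\sup_{r,a}\|x_r^a\|_{(r)}<\infty$.*

**Proof.** *Step 1: preparing a witness.* Given a witness $(h_n)$, choose norming unit vectors in $Y$ and norm-preserving extensions to $Z^m$. Pass to a subsequence along which both converge weakly, and subtract the limits. The limit of the extensions annihilates $Y$.

We obtain weakly null vectors $v_n\in Y$ and weakly null extensions $\hat h_n$ of $h_n$, all of norm at most $2$, with $\langle h_n,v_n\rangle\to1$. Along a further subsequence, there are intervals $R_1<R_2<\cdots$ such that
$$\sum_n\big(\|v_n-R_nv_n\|+\|\hat h_n-R_n\hat h_n\|\big)\le1,\qquad\sum_{n,l}|\langle h_n,v_l\rangle-\delta_{nl}|\le\tfrac12. \tag{10}$$
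We call the resulting witness *prepared*.

*Step 2: blocking.* Fix $r$ and divide a prepared witness into consecutive groups of $r$ terms. Call a group with sum $S\in Y^*$ *good* if
$$\|S\|\le2\quad(\text{case }Z=X),\qquad\|S\|\ge r/2\quad(\text{case }Z=X^*).$$
We claim that some prepared witness has infinitely many good groups.

Suppose not. By (10), every group sum has norm at least $1/4$. Since $\sigma_A$ is sublinear, the normalized sums of the groups that are not good form another witness. Prepare it and repeat. After $s$ steps, we obtain a unit functional
$$h=\sum_{n\in F}\lambda_nh_n,\qquad|F|=r^s,$$
expressed in terms of the initial prepared witness. Here $0<\lambda_n\le2^{-s}$ if $Z=X$, and $\lambda_n\ge(2/r)^s$ if $Z=X^*$.

Since $\log n_k/\log w_k\to\infty$, we can choose $s$ and an even $k$ with $2^s\ge8mw_k$ and $r^s\le n_k$. If $Z=X$, then (N1) and (10) give
$$\|h\|\le\Big\|\sum_{n\in F}\lambda_n\hat h_n\Big\|\le2^{-s}(2mw_k+1)<1.$$
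If $Z=X^*$, they give $\|v_F\|\le2w_k+1$, whereas
$$\langle h,v_F\rangle\ge\tfrac12\sum_{n\in F}\lambda_n\ge2^{s-1}>2w_k+1.$$
Both conclusions contradict $\|h\|=1$. This proves the claim.

*Step 3: conclusion.* For each $r$, take a good group $G_r$ of size $r$, with sum $S_r$. Let $x_r\in X^m$ be the average over $G_r$ of the $v_n$ if $Z=X$, and of the $\hat h_n$ if $Z=X^*$. By (N2), (10) and $\|\cdot\|_{(r)}\le r\|\cdot\|$, we have $\|x_r^a\|_{(r)}\le5$.

The weak topologies are metrizable on bounded sets. Choosing each $G_r$ far enough out, we can thus arrange that $x_r\rightharpoonup0$ and $\sigma_A(S_r)\to0$, and also that $S_r\rightharpoonup0$ if $Z=X$.

If $Z=X$, put $u_r=x_r$. Then $\langle S_r,u_r\rangle\ge1/2$ by (10). As in Step 1, a subsequence of $(S_r)$ has weakly null extensions $g_r$.

If $Z=X^*$, put $g_r=x_r$. Its restriction $S_r/r$ to $Y$ has norm at least $1/2$. As in Step 1, along a subsequence there are weakly null $u_r\in Y$ with $\langle g_r,u_r\rangle\ge1/4$.

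In both cases, we finish by rescaling $u_r$. Passing to subsequences preserves the required bound, because $\|\cdot\|_{(r)}$ increases with $r$. ■

**Lemma 4.3** *Let $A,A'\subseteq Y$ be thin, and assume that $m=1$ or $A'=-A$. Then $A+A'$ is not a neighborhood of $0$ in $Y$.*

**Proof.** Otherwise, there is $\delta>0$ with
$$\delta\,\|g|_Y\|\le\sigma_A(g)+\sigma_{A'}(g)\qquad\forall g\in(Z^*)^m. \tag{11}$$
Apply Lemma 4.2 to $A$, and pass to a subsequence along which the matrices $(\langle g_r^a,u_r^b\rangle)_{a,b}$ converge. There are sequences for $A'$ with the same limit matrix. Indeed, for $m=1$ the matrix is always $1$, and for $A'=-A$ we take $(-u_r,-g_r)$.

Let $(u_r,g_r)$ now denote the terms for $A$ when $r$ is even, and those for $A'$ when $r$ is odd. Let $L$ bound their norms and the supremum in Lemma 4.2.

Fix $\varepsilon\in(0,1)$. Pass to a subsequence, preserving parities, such that
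$$\sum_{r\text{ even}}\sigma_A(g_r)+\sum_{r\text{ odd}}\sigma_{A'}(g_r)\le\varepsilon,\qquad\sum_{r\ne l}|\langle g_r,u_l\rangle|\le\tfrac12,$$
and such that, for some intervals $R_1<R_2<\cdots$,
$$\sum_r\big(\|u_r-R_ru_r\|+\|g_r-R_rg_r\|\big)\le\varepsilon.$$
Apply Lemma 3.4 to $L^{-1}R_ru_r$ and $(-1)^rL^{-1}R_rg_r$, with the sequence lying in $X^m$ in the role of $(x_r)$. Denote the resulting coefficients of these two sequences by $\alpha_r$ and $\gamma_r$, respectively, and put
$$u=\sum_r\alpha_ru_r\in Y,\qquad g=\sum_{r\text{ even}}\gamma_rg_r,\qquad g'=\sum_{r\text{ odd}}\gamma_rg_r.$$
With $c=2mL+1$, one of the numbers $\|u\|$ and $\|g-g'\|$ is at most $c$, and the other is at most $c\varepsilon$. Since the coefficients lie in $[0,1]$ and $\sum\alpha_r\gamma_r=1$, we also have
$$\langle g+g',u\rangle\ge\tfrac12,\qquad\sigma_A(g)+\sigma_{A'}(g')\le\varepsilon.$$
It follows that $2\|g|_Y\|\,\|u\|\ge\frac12-c^2\varepsilon$.

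On the other hand, if $\rho$ bounds the norm on $A'$, then (11) gives $\delta\|g|_Y\|\le\varepsilon+\rho\|g-g'\|$. Hence
$$\delta\big(\tfrac12-c^2\varepsilon\big)\le2(c+\rho c^2)\,\varepsilon.$$
This is false for small $\varepsilon$. ■

**Theorem 4.4** *Let $Z=X$ or $Z=X^*$.*

1. *Every nonempty closed convex set $C\subseteq Z^m$ with closed affine hull satisfies $\operatorname{ri}C\ne\emptyset$.*
2. *Let $C,D\subseteq Z$ be closed convex sets containing $0$, and let $Y=\operatorname{span}(C-D)$ be closed. Then one of the two sets has a closed span of finite codimension in $Y$ and a nonempty relative interior.*

**Proof.** 1. Assume that $0\in C$, and put $Y=\operatorname{span}C$. Let $A$ be the intersection of $C$ with the closed unit ball. The set $A-A$ is weakly compact, convex, symmetric and absorbing in $Y$. By Baire's theorem, it is a neighborhood of $0$ in $Y$. If $A$ were thin, so would be $-A$, contrary to Lemma 4.3. Now apply Lemma 4.1.

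2. Let $A,A'$ be the intersections of $C,D$ with the closed unit ball. As before, $(A-A)+(A'-A')$ is a neighborhood of $0$ in $Y$. By Lemma 4.3, one summand, say $A-A$, is not thin. By Lemma 4.1, $\operatorname{span}C=\operatorname{span}(A-A)$ is closed and of finite codimension in $Y$. The first assertion gives $\operatorname{ri}C\neq\emptyset$. ■

## 5 Calmness of convex systems and of intersections

We begin with general convex multifunctions. Only the space of perturbations has to be special.

**Theorem 5.1** *Let $W$ be any Banach space, let $M:Z^m\rightrightarrows W$ have closed convex graph, and let $(\bar y,\bar x)\in\operatorname{Gph}M$.*

1. *If (4) holds and $D^*M(\bar y,\bar x)(0)$ is a linear subspace, then $\bar y\in\operatorname{ri}\operatorname{dom}M$ and $M$ is calm at $(\bar y,\bar x)$.*
2. *$M$ has the Aubin property at $(\bar y,\bar x)$ if and only if (2) and (4) hold.*

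**Proof.** Assume that $(\bar y,\bar x)=(0,0)$, and put $Y=\operatorname{span}\operatorname{dom}M$.

1. Let $A$ be the projection onto $Y$ of the set
$$\{(y,x)\in\operatorname{Gph}M\mid\|y\|\le1,\ \|x\|\le1\}.$$
Every point of $\operatorname{dom}M$ is a positive multiple of a point of $A$. Hence $\overline A$ has affine hull $Y$, and by Theorem 4.4 it has interior points in $Y$.

If $0$ were not one of them, some functional not vanishing on $Y$ would support $\overline A$ at $0$. It would belong to $N(\operatorname{dom}M;0)$, while its negative would not. This contradicts the assumption.

By (F2), $0$ is therefore interior to $A$ in $Y$. By (F1), the restriction of $M$ to $Y$ has the Aubin property. Since $M$ has empty values outside $Y$, it is calm.

2. Condition (2) forces $Y$ to be dense, so (4) gives $Y=Z^m$. The preceding argument then yields the Aubin property. Conversely, the Aubin property implies $0\in\operatorname{int}\operatorname{dom}M$, and hence (2) and (4). ■

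**Theorem 5.2** *Let $C,D\subseteq Z^m$ be closed and convex, let $\bar x\in C\cap D$, and let $\operatorname{aff}(C-D)$ be closed. Then $Q$ is calm at $(0,\bar x)$ if the boundary condition (3) holds. It is also calm there if $N(D;\bar x)\cap-N(C;\bar x)$ is a linear subspace.*

**Proof.** The multifunction $M(y)=C\cap(D-y)$ has domain $D-C$, and
$$N(D-C;0)=N(D;\bar x)\cap-N(C;\bar x).$$
If this cone is a subspace, then $M$ is calm by Theorem 5.1. Thus $d(x,C\cap D)\le L\,d(x,D)$ for $x\in C$ near $\bar x$. Passing to a nearest point in $C$ gives
$$d(x,C\cap D)\le(L+1)\big(d(x,C)+d(x,D)\big)$$
for all $x$ near $\bar x$. So $Q$ is calm.

If (3) holds and the cone is not $\{0\}$, then one of the cones $N(D;\bar x)$ and $-N(C;\bar x)$ meets the interior of the other. In this situation, $Q$ is calm in every Banach space by [11, Lemma 4.1]. ■

For $m=1$, Robinson's condition can hold only in the presence of a relative Slater point.

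**Theorem 5.3** *For closed convex sets $C,D\subseteq Z$ and $\bar x\in C\cap D$, the following are equivalent:*

1. *$0\in\operatorname{int}(C-D)$;*
2. *$N(D;\bar x)\cap-N(C;\bar x)=\{0\}$, and $\operatorname{aff}(C-D)$ is closed;*
3. *$N(D;\bar x)\cap-N(C;\bar x)=\{0\}$, and one of the sets is CEL.*

*In this case, the relative interior of the CEL set meets the other set.*

**Proof.** Assume that $\bar x=0$. Statement 2 implies statement 1 by Theorem 5.1. Statement 1 implies statement 3 by Theorem 4.4 and (F3). Statement 3 implies statement 2, since a subspace containing a closed subspace of finite codimension is closed.

Finally, let $c_0\in\operatorname{ri}C$. For small $\varepsilon>0$, write $-\varepsilon c_0=c-d$ with $c\in C$ and $d\in D$. Then
$$\frac{c+\varepsilon c_0}{1+\varepsilon}=\frac d{1+\varepsilon}\in(\operatorname{ri}C)\cap D.\qquad ■$$

The compactness assumption in the boundary criterion for a perturbed inequality can be replaced in the same way.

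**Corollary 5.4** *Let $f:Z^m\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous, let $C\subseteq Z^m$ be closed and convex, and let $\bar x\in C$ with $f(\bar x)=0$. Assume that $\operatorname{aff}(\operatorname{dom}f-C)$ is closed and that*
$$N(\operatorname{dom}f;\bar x)\cap-N(C;\bar x)=\{0\},\qquad\operatorname{bd}\partial f(\bar x)\cap-\operatorname{bd}N(C;\bar x)=\emptyset.$$
*Then $t\mapsto\{x\in C\mid f(x)\le t\}$ is calm at $(0,\bar x)$.*

**Proof.** Theorem 5.1, applied to $y\mapsto\{(x,t)\in C\times\mathbb R\mid f(x+y)\le t\}$, gives $0\in\operatorname{int}(\operatorname{dom}f-C)$. By [3], this implies
$$\partial(f+i_C)(\bar x)=\partial f(\bar x)+N(C;\bar x),$$
where $i_C$ is the indicator function of $C$. The proof of [11, Theorem 3.3] derives calmness from the boundary condition and this sum rule. It uses its hypothesis (CQ\*) only to obtain the sum rule. ■

The following example shows the role of both the space and the closedness assumption.

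**Example 5.5** Let $Y$ be a separable Banach space. Let $C\ni0$ be a closed convex subset with dense span and empty interior. Put $\bar x=\sum_{n\ge1}2^{-n}a_n$, where $(a_n)$ is dense in the intersection of $C$ with the unit ball. Then $N(C;\bar x)=\{0\}$, so $d(\bar x+tv,C)=o(t)$ for every $v$.

The cone $\bigcup_nn(C-\bar x)$ is meager. Hence there is $v$ such that neither $v$ nor $-v$ belongs to it. For $D=\bar x+\mathbb Rv$, condition (3) holds and $C\cap D=\{\bar x\}$. The points $\bar x+tv$ show that $Q$ is not calm.

Two choices of $C$ are of interest.

- Let $C$ be the positive cone of $c_0$, $\ell^p$ or $L^p(0,1)$, with $1\le p<\infty$. Then $\operatorname{aff}(C-D)=Y$, so Theorem 5.2 fails in these spaces. More generally, it can hold in a separable space only if every closed convex set with affine hull $Y$ has an interior point.
- Let $C$ be compact with dense span. Such a set exists in every infinite-dimensional separable Banach space. So closedness of the affine hull cannot be omitted, even in $X$.

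## 6 Systems with differentiable constraints

Let $C\subseteq X^q$ and $D\subseteq X^m$ be closed convex sets containing $0$, and let $\Lambda:X^q\to X^m$ be bounded and linear. Write $N_C,N_D,T_C,T_D$ for the normal and tangent cones at $0$. We consider
$$M_g(y):=\{x\in C\mid g(x)+y\in D\},$$
where $g(0)=0$ and $g$ is strictly differentiable at $0$ with derivative $\Lambda$.

The next theorem determines when these data guarantee calmness. The underlying alternative between the Aubin property and isolated calmness is in the spirit of [8, 20]. What is specific to $X$ is its expression through point conditions and linear hulls.

**Theorem 6.1** *The multifunction $M_g$ is calm at $(0,0)$ for every such $g$ if and only if one of the following conditions holds:*
$$\{y^*\in N_D\mid-\Lambda^*y^*\in N_C\}=\{0\}\quad\text{and}\quad\operatorname{span}(D-\Lambda C)\text{ is closed}, \tag{12}$$
$$\{u\in T_C\mid\Lambda u\in T_D\}=\{0\}\quad\text{and}\quad\operatorname{span}(N_C+\Lambda^*N_D)\text{ is closed}. \tag{13}$$

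**Proof.** By Theorem 5.1 and (F1), condition (12) is equivalent to $0\in\operatorname{int}(D-\Lambda C)$, and to the Aubin property of $M_\Lambda$. By the Lyusternik–Graves theorem for multifunctions [6], this property persists under perturbations with vanishing strict derivative. So (12) is sufficient.

Next, apply Theorem 5.1 with $Z=X^*$ to
$$P(x^*)=\{y^*\in N_D\mid x^*-\Lambda^*y^*\in N_C\}.$$
Its domain is $N_C+\Lambda^*N_D$, whose polar is $T_C\cap\Lambda^{-1}T_D$. Hence (13) is equivalent to $N_C+\Lambda^*N_D=(X^*)^q$. We claim that this, in turn, is equivalent to the existence of $L$ with
$$\|x\|\le L\,d(\Lambda x,D)\qquad\text{for all }x\in C\text{ near }0. \tag{14}$$
If $P$ has the Aubin property, then by homogeneity each unit functional $x^*$ admits $y^*\in P(x^*)$ with $\|y^*\|\le L$. For $x\in C$, we get
$$\langle x^*,x\rangle\le\langle y^*,\Lambda x\rangle\le L\,d(\Lambda x,D).$$
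Conversely, (14) makes every unit functional a subgradient of $L\,d(\Lambda\,\cdot,D)+i_C$ at $0$, and hence an element of $N_C+\Lambda^*N_D$.

From (14), we obtain $\|x\|\le2L\|y\|$ for all $x\in M_g(y)$ near $0$. So (13) is sufficient as well.

Now assume that both conditions fail. Then there are $x_n\in C$ and $v_n\notin D-\Lambda C$ such that, with $t_n=\|x_n\|$,
$$0<t_{n+1}\le t_n/4,\qquad d(\Lambda x_n,D)<t_n/n,\qquad\|v_n\|\le t_n/n.$$
Define
$$\chi_n(x)=\min\big\{1,\max\{0,\,2-4\|x-x_n\|/t_n\}\big\},\qquad g=\Lambda+\sum_n\chi_nv_n.$$
The terms $\chi_nv_n$ have disjoint supports not containing $0$, and Lipschitz constants at most $4/n$. Thus $g(0)=0$, and $g$ has strict derivative $\Lambda$ at $0$.

For $\|x-x_n\|\le t_n/4$, we have $g(x)=\Lambda x+v_n$, so no such $x$ belongs to $M_g(0)$. However, $x_n\in M_g(y_n)$ for some $y_n$ with $\|y_n\|\le2t_n/n$. Hence $M_g$ is not calm. ■

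For constraints with values in $X^m$, the closed range hypothesis familiar from equality constraints also suffices for a multiplier rule.

**Corollary 6.2** *Let $W$ be any Banach space, and let $C\subseteq W$ and $D\subseteq X^m$ be closed and convex. Let $f:W\to\mathbb R$ and $g:W\to X^m$ be continuously differentiable, and let $\bar x$ be a local minimizer of $f$ on $C\cap g^{-1}(D)$. Assume that the span of*
$$S:=D-g(\bar x)-\nabla g(\bar x)(C-\bar x)$$
*is closed. Then there are $\lambda\ge0$ and $y^*\in N(D;g(\bar x))$, not both zero, with*
$$0\in\lambda\nabla f(\bar x)+\nabla g(\bar x)^*y^*+N(C;\bar x).$$

**Proof.** If there is no such pair with $\lambda=0$, then $N(S;0)=\{0\}$. Theorem 5.1, applied to the linearized system, gives $0\in\operatorname{int}S$. This is Robinson's constraint qualification, under which a multiplier with $\lambda=1$ exists [21]. ■

The corollary fails with $\ell^2$ in place of $X^m$. With $\bar x$ and $v$ from Example 5.5, the problem $\min\{t\in\mathbb R\mid\bar x+tv\in\ell^2_+\}$ has no nonzero multiplier pair.

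## 7 Conclusion

For convex systems, infinite dimension alone does not force any hypothesis beyond the linear condition (4). With perturbations in $X^m$, this condition suffices for the coderivative criterion and for the boundary criterion (3). In $X$ itself, the pairs of convex sets satisfying Robinson's condition are exactly those covered by [11, Lemma 4.2]. Hence no weakening of its compactness hypothesis can produce new such pairs in every infinite-dimensional reflexive space.

These results depend on the space, and Example 5.5 rules them out in the classical sequence and Lebesgue spaces. We do not know whether Theorem 4.4 can hold in an infinite-dimensional uniformly convex space, or whether it follows in general from the indecomposability property studied in [7].
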